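# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS: POLYNOMIAL BOUNDS FOR RANDOMLY PERTURBED NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's theory of constraint identification for nonconvex programs [3] rests on the linear independence condition, which he regarded as a severe restriction on inequality constraints. It is shown here that at a global solution this condition is typical in a strong quantitative sense. Consider a program in $n$ variables with $m$ inequality constraints. Suppose that its data, their gradients, and the Lipschitz constants of the gradients are bounded by $L$ on a fixed ball, and that the perturbed feasible regions lie well inside this ball. Add an independent random affine function, with coefficients of size $\sigma$, to the objective and to each constraint. Then, with probability $1-\delta$, either the program is infeasible or its global solution is unique and satisfies linear independence, strict complementarity, separation from the inactive constraints, and quadratic growth, all with margins inverse polynomial in $n,m,L,1/\sigma$, and $1/\delta$. The degree of the polynomial is an absolute constant. Equality constraints are allowed when a penalty function with a polynomial parameter is exact. Consequently one quadratic subproblem identifies the active constraints from any point whose penalty value is within an inverse polynomial of the optimum. An example shows that, for data of this smoothness, it is not enough to perturb the objective and the right-hand sides.

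**Key words.** active constraints, linear independence condition, strict complementarity, exact penalty function, smoothed analysis, nonconvex optimization

**AMS(MOS) subject classifications.** 90C30, 90C26, 90C31, 65K05

**1. Introduction.** This paper concerns the program

$$
\begin{array}{lll}
\text{NLP:} & \text{minimize } f(x) & \\
& \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,s,\\
& & g_i(x)=0,\quad i=s+1,\dots,m,
\end{array}
$$

where $f$ and the $g_i$ are functions on $\mathbb R^n$ with Lipschitz gradients. No convexity is assumed. We ask how accurately NLP must be solved before the set $I(\bar x)$ of inequalities active at a global solution $\bar x$ can be read off, and how this accuracy depends on $n$ and $m$.

In [3], Burke extended the work of Burke and Moré [5] by characterizing the sequences that identify $I(\bar x)$ in finitely many steps. He assumed strict complementarity and the linear independence (LI) of the active gradients. He argued that a first-order theory cannot do without LI, and he viewed this as a negative conclusion for problems with inequalities. Later authors dispense with LI by using an error bound or by asking for a weaker kind of identification [11], [12], [13], and explicit iteration counts are given in [8]. The neighborhoods in these results depend on quantities, such as the smallest nonzero slack at $\bar x$, that can be arbitrarily small.

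A second line of work shows that degeneracy is exceptional. Spingarn and Rockafellar [15] proved that, for sufficiently smooth data, LI, strict complementarity, and the second-order sufficient condition hold at the minimizers of almost every perturbed problem. Semialgebraic results of this kind are found in [2] and [9]. These theorems supply no margins. Quantitative forms of Sard's theorem [16] do, but their constants are not polynomial in the dimension. The closest predecessors of our work are due to Spielman and Teng [14], for linear programs, and to Beier and Vöcking [1], for binary programs with random linear objectives and constraints. In both cases a small random perturbation of the coefficients gives the optimal solution inverse polynomial margins. To our knowledge no polynomial bound has been established for general nonconvex programs.

Our main result, Theorem 6.1, is such a bound. As in [14], we add an independent random affine function to the objective and to every constraint. Let $M$ bound $n$, $m$, the size of the data, and the reciprocal of the size of the perturbation. If there are only inequalities, then with probability $1-1/M$ any global solution away from the boundary of the region under consideration has the following quantities at least $M^{-C}$, where $C$ is an absolute constant:

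- the least singular value of the active gradients;
- the multipliers of the active inequalities;
- the slacks of the inactive inequalities;
- the constant of global quadratic growth.

With equalities the same holds whenever the penalty function with parameter $M$ is exact.

The difficulty is that there may be exponentially many active sets and stationary points, so a union bound over them is of no use. We never enumerate them. Instead we compare the global solutions of two problems whose data differ in at most three numbers. The comparison rests on a growth inequality which says that every nearly optimal point has nearly the same slacks as the solution, in a relative sense.

The perturbed program is described in §2, and exact penalization is reviewed in §3. The growth inequality is proved in §4. In §5 we bound the probability that the nearly active gradients are nearly dependent. The main results follow in §6. In §7 they are applied to the identification test of [3] and to the SQP and QL subproblems considered there.

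The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. We put $K:=\mathbb R^s_-\times\{0\}\subset\mathbb R^m$, and $\operatorname{dist}(\cdot|K)$ is measured in the maximum norm. For a differentiable function $\Psi$ we write
$$D_\Psi(y,x):=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle .$$
The word *solution* always means global solution.

**2. The perturbations of NLP.** We assume throughout that $m\ge1$ and that each $h\in\{f,g_1,\dots,g_m\}$ is continuously differentiable, with
$$|h(x)|\le L,\qquad \|\nabla h(x)\|\le L,\qquad \|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|\qquad (x,y\in2\mathbb B).$$
Let $X\subset\mathbb B$ be nonempty and compact, and let $0<\sigma\le1$. For $p=(w,a,r)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m$ set
$$f(x,p):=f(x)+\langle w,x\rangle,\qquad c_i(x,p):=g_i(x)+\langle a_i,x\rangle-r_i,$$
where $a_i$ is the $i$th row of $a$. The perturbed program is
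$$\text{NLP}(p):\qquad \text{minimize } f(x,p)\quad\text{subject to}\quad c(x,p)\in K,\quad x\in X.$$
Its optimal value is $V(p)$, and its penalty function is
$$P_\alpha(x,p):=f(x,p)+\alpha\operatorname{dist}(c(x,p)|K).$$
Gradients are taken with respect to $x$. Unless otherwise stated, the coordinates of $p$ are independent and uniform on $[-\sigma,\sigma]$.

Fix any number
$$M\ge\max\{2,n,m,L,1/\sigma\}.$$
We write $A\lesssim B$ when $A\le M^{b}B$ for an absolute constant $b$, and $A=O(B)$ when $|A|\lesssim B$. In particular, $b$ never depends on the parameter $t$ used below.

A point $x$ is *$M$-interior* if $x+M^{-1}\mathbb B\subset X$. The set $X$ serves only to localize the problem. If $X=\mathbb B$ and the feasible region lies in $\frac12\mathbb B$, then every solution is $M$-interior.

DEFINITION 2.1. Let $\bar x$ be a solution of NLP$(p)$ and let $E:=\{i:c_i(\bar x,p)=0\}$. We say that $\bar x$ is *$\varepsilon$-regular* if

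(R1) $\|\sum_{i\in E}u_i\nabla c_i(\bar x,p)\|\ge\varepsilon\|u\|$ for all $u\in\mathbb R^E$;

(R2) $c_i(\bar x,p)\le-\varepsilon$ for $i\notin E$;

(R3) $\nabla f(\bar x,p)+\sum_{i\in E}\bar u_i\nabla c_i(\bar x,p)=0$ for some $\bar u$ with $\bar u_i\ge\varepsilon$ whenever $i\in E$ and $i\le s$;

(R4) $P_{1/\varepsilon}(y,p)\ge V(p)+\varepsilon\|y-\bar x\|^2$ for all $y\in X$.

Condition (R4) implies that $\bar x$ is the only solution.

**3. Review of exact penalization.** The function $\operatorname{dist}(\cdot|K)$ is the support function of $\{\nu:\|\nu\|_1\le1,\ \nu_i\ge0\text{ for }i\le s\}$. The chain rule [6, Chap. 2] therefore gives the following standard condition.

LEMMA 3.1. *Let $\varphi$ be continuously differentiable, and let $y\in\operatorname{int}X$ minimize $\varphi+\alpha\operatorname{dist}(c(\cdot,p)|K)$ over $X$. Then there is a $\nu\in\mathbb R^m$ with $\|\nu\|_1\le\alpha$ such that*
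$$\nabla\varphi(y)+\sum_i\nu_i\nabla c_i(y,p)=0,\qquad \langle\nu,c(y,p)\rangle=\alpha\operatorname{dist}(c(y,p)|K).$$
*For $i\le s$ we have $\nu_i\ge0$, with equality if $c_i(y,p)<0$.*

We call NLP$(p)$ *$\alpha$-exact* if it is feasible and $P_\alpha(\cdot,p)\ge V(p)$ on $X$. This is a global form of calmness [4]. Inequality constrained problems are calm for almost all right-hand sides because the value function is monotone [6, §6.4]. The same idea gives a bound on $\alpha$.

PROPOSITION 3.1. *If $s=m$, then the probability that* NLP$(p)$ *is feasible but not $\alpha$-exact is $O(1/\alpha)$.*

*Proof.* Fix $w$, $a$, and $r^0$, and put $v(\tau):=V(w,a,r^0+\tau\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. This function is nonincreasing, and its finite values lie in $[-R,R]$ with $R:=L+\sqrt n$.

Suppose the problem at $\tau$ is feasible but not $\alpha$-exact. A point with $P_\alpha<v(\tau)$ has constraint violation $h>0$, and so $v(\tau+h)<v(\tau)-\alpha h$. Disjoint intervals $[\tau,\tau+h]$ of this kind have total length at most $2R/\alpha$. By Vitali's covering lemma, such values of $\tau$ have measure at most $10R/\alpha$.

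Every $r\in[-\sigma,\sigma]^m$ equals $r^0+\tau\mathbf 1$ with $r^0$ in one of the $m$ facets $\{r_i=-\sigma\}$, and this parametrization has unit Jacobian. The probability is thus at most $5mR/(\alpha\sigma)$. □

**4. Growth at a global solution.** The next lemma says that a random linear term makes an arbitrary continuous function grow, from its minimizer, at least as fast as any prescribed strongly convex function with a small gradient. Its proof is a contact set argument in the manner of Alexandrov and Jensen (cf. [7, Lem. A.3]) and is given in Appendix A.

LEMMA 4.1. *Let $\varphi$ be continuous on $X$. Let $\Psi$ be continuously differentiable and strongly convex on $2\mathbb B$, with $\|\nabla\Psi\|_\infty\le\beta<\sigma$ there. Let $W$ be the set of $w\in[-\sigma,\sigma]^n$ for which some $x\in X$ satisfies*
$$\varphi(y)+\langle w,y\rangle\ge\varphi(x)+\langle w,x\rangle+D_\Psi(y,x)\qquad\text{for all }y\in X.\tag{4.1}$$
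*Then $\operatorname{vol}W\ge(2\sigma-2\beta)^n$.*

We apply the lemma to a function whose curvature is large across every nearly active constraint. Put $\omega:=2^{-M}$.

DEFINITION 4.1. Given $\kappa\ge1$, let $G$ be the set of $p\in[-\sigma,\sigma]^{n+mn+m}$ with the following property. There is a feasible $M$-interior point $x$ such that the excess $e(y,p):=P_{2M}(y,p)-f(x,p)$ satisfies, for all $y\in X$ and all $k$,
$$\|y-x\|^2\le\kappa\, e(y,p),\tag{4.2}$$
$$\big(c_k(y,p)-c_k(x,p)\big)^2\le\kappa\, e(y,p)\big(|c_k(y,p)|+|c_k(x,p)|+\omega\big).\tag{4.3}$$

By (4.2), $x$ is the unique solution of NLP$(p)$, and we denote it by $x(p)$. The conditions are closed in $(p,x)$, so $G$ is compact and $x(\cdot)$ is continuous on $G$.

THEOREM 4.1. *There is a $\kappa\lesssim1$ for which the following event has probability at most $1/(2M)$:* NLP$(p)$ *is $M$-exact, it has an $M$-interior solution, and $p\notin G$.*

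*Proof.* Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=(z^2+\omega^2)^{-1/2}$. Taylor's theorem gives
$$D_\psi(z',z)\ge\frac{(z'-z)^2}{2(|z'|+|z|+\omega)}.\tag{4.4}$$
On $2\mathbb B$ we have $|c_k|\le4M$, and hence $|\psi'(c_k)|\le\ell:=\operatorname{arcsinh}(4M2^M)\lesssim1$.

Fix $a$ and $r$, and set
$$\Psi(x):=\gamma\Big[(1+mL\ell)\|x\|^2+\sum_k\psi(c_k(x,p))\Big].$$
This function does not depend on $w$. Choose $0<\gamma\le1$ with $1/\gamma\lesssim1$ so that $\|\nabla\Psi\|_\infty\le\beta:=\sigma/(2nM)$ on $2\mathbb B$. We have
$$D_{\psi\circ c_k}(y,x)=D_\psi(c_k(y,p),c_k(x,p))+\psi'(c_k(x,p))D_{g_k}(y,x)$$
and $|D_{g_k}(y,x)|\le L\|y-x\|^2$. Therefore
$$D_\Psi(y,x)\ge\gamma\Big[\|y-x\|^2+\sum_kD_\psi(c_k(y,p),c_k(x,p))\Big].\tag{4.5}$$
In particular $\Psi$ is strongly convex.

Apply Lemma 4.1 with $\varphi:=f+2M\operatorname{dist}(c(\cdot,p)|K)$. Except with probability $n\beta/\sigma=1/(2M)$, some $x$ satisfies (4.1), and it is the only minimizer of $P_{2M}(\cdot,p)$ on $X$. If NLP$(p)$ is $M$-exact, every solution minimizes $P_{2M}(\cdot,p)$ and so equals $x$. Now (4.1), (4.4), and (4.5) give (4.2) and (4.3) with $\kappa:=2/\gamma$. □

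This $\kappa$ is fixed from now on. For $p\in G$ and $t\ge0$, the set of nearly active constraints is
$$E_t(p):=\{k:|c_k(x(p),p)|\le t\}.$$
It contains all the equalities. Since $x=x(p)$ minimizes $P_{2M}(\cdot,p)$, Lemma 3.1 provides a multiplier $\bar u$, supported on $E_0(p)$, with
$$\nabla f(x,p)+\sum_k\bar u_k\nabla c_k(x,p)=0,\qquad\|\bar u\|_1\le2M.\tag{4.6}$$

LEMMA 4.2. *Let $p,p'\in G$, $x=x(p)$, $x'=x(p')$, and $y\in X$.*

(1) $|c_k(y,p)|\le3|c_k(x,p)|+\omega+2\kappa\, e(y,p)$.

(2) *If $h\ge\max\{e(y,p),\omega\}$, then* $\langle\nabla c_k(x,p),y-x\rangle^2\lesssim h(|c_k(x,p)|+h)$.

(3) $e(x',p)\le\langle w-w',x'-x\rangle+4M\max_{z\in\{x,x'\}}\|c(z,p)-c(z,p')\|_\infty$.

*Proof.* (1) Put $\Delta:=|c_k(y,p)-c_k(x,p)|$. By (4.3),
$$\Delta^2\le\kappa\, e(y,p)(\Delta+2|c_k(x,p)|+\omega).$$
Hence either $\Delta\le2|c_k(x,p)|+\omega$ or $\Delta\le2\kappa\, e(y,p)$.

(2) By (4.3) and part (1), $\Delta^2\lesssim h(|c_k(x,p)|+h)$. The inner product differs from $\pm\Delta$ by at most $L\|y-x\|^2$, which is $O(h)$ by (4.2).

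(3) The values of $f$ cancel in the sum
$$e(x',p)+e(x,p')=\langle w-w',x'-x\rangle+2M\operatorname{dist}(c(x',p)|K)+2M\operatorname{dist}(c(x,p')|K).$$
It remains to note that $e(x,p')\ge0$, $c(x',p')\in K$, and $c(x,p)\in K$. □

The multiplier in (4.6) vanishes on an inactive constraint, however small its slack. We also need an approximate multiplier that is bounded below on every nearly active inequality. Set $\mu:=1/(4m\kappa)$.

LEMMA 4.3. *Let $p\in G$, $x=x(p)$, and $\omega\le t\le M^{-4}$. There is a $\lambda\in\mathbb R^m$ with $\|\lambda\|_1\le3M$ such that*

(1) *$\lambda_k\ge0$ for $k\le s$, and $\lambda_k\ge\mu$ if in addition $k\in E_t(p)$;*

(2) *$\|\nabla f(x,p)+\sum_k\lambda_k\nabla c_k(x,p)\|\lesssim\sqrt t$, and $|c_k(x,p)|\lesssim\sqrt t$ whenever $\lambda_k\ne0$;*

(3) *$f(z,p)+\langle\lambda,c(z,p)\rangle\ge V(p)-O(t+\|z-x\|^2)$ for all $z\in X$.*

*Proof.* Let $I:=E_t(p)\cap\{1,\dots,s\}$, and let $y$ minimize
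$$F:=e(\cdot,p)+\mu\sum_{k\in I}c_k(\cdot,p)$$
over $X$. By Lemma 4.2(1),
$$\tfrac12e(y,p)-t/\kappa\le F(y)\le F(x)\le0.$$
Thus $F(y)\ge-t$, and (4.2) gives $\|y-x\|^2\le2t$. In particular $y\in\operatorname{int}X$.

Take $\nu$ from Lemma 3.1 with $\alpha=2M$, and obtain $\lambda$ by adding $\mu$ to the components of $\nu$ indexed by $I$. Then (1) holds. The function $f(\cdot,p)+\langle\lambda,c(\cdot,p)\rangle$ has zero gradient at $y$, and its value there is $V(p)+F(y)\ge V(p)-t$. Its gradient has Lipschitz constant $O(1)$. This proves (3) and the first half of (2). Finally, if $\lambda_k\neq0$ and $k\notin E_t(p)$, then $c_k(y,p)\ge0>c_k(x,p)$, so $|c_k(x,p)|\lesssim\|y-x\|$. □

**5. Near dependence of the constraint gradients.** In this section we fix $t$ with $\omega\le t\le M^{-4}$ and put $\Lambda:=t^{-1/6}$.

DEFINITION 5.1. Let $p\in G$ and $x=x(p)$.

(1) Constraint $i$ is *dependent* at $p$ if there is a $u\in\mathbb R^m$, supported on $E_t(p)$, with
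$$u_i=\|u\|_\infty=1,\qquad\Big\|\sum_ku_k\nabla c_k(x,p)\Big\|\le\sqrt t.\tag{5.1}$$

(2) A vector $v$ with $\|v\|_\infty=1$ is *flat* at $p$ if
$$\langle\nabla c_k(x,p),v\rangle^2\le\Lambda\big(|c_k(x,p)|+\Lambda t\big)\qquad\text{for all }k.\tag{5.2}$$

Let $G_i$ be the set of $p\in G$ at which constraint $i$ is dependent. Let $G_{ij}$ be the set of $p\in G_i$ that have a flat vector with $v_j=1$. These sets are compact. Since $-v$ is flat whenever $v$ is, there is no flat vector at a point of $G_i\setminus\bigcup_jG_{ij}$.

We first treat $G_{ij}$, varying only the three numbers $w_j$, $a_{ij}$, and $r_i$. Two numbers will be seen to determine all three approximately.

LEMMA 5.1. *The probability of $G_{ij}$ is $O(\Lambda^2\sqrt t)$.*

*Proof.* Fix all coordinates of $p$ other than $(w_j,a_{ij},r_i)$. Give each $p\in G_{ij}$ the label $(\xi,\zeta)$, where

- $\xi$ is $x_j(p)$ rounded down to a multiple of $\sqrt t$;
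- $\zeta$ is $r_i-a_{ij}\xi$ rounded down to a multiple of $t$.

There are $O(t^{-3/2})$ labels. Let $p,p'\in G_{ij}$ have the same label, with solutions $x,x'$, and set
$$\beta:=|w_j-w_j'|+|a_{ij}-a_{ij}'|,\qquad h:=e(x',p)+\Lambda t.$$
We bound each of these quantities in terms of the other.

The two problems share every constraint but the $i$th. For $z\in\{x,x'\}$,
$$c_i(z,p)-c_i(z,p')=(a_{ij}-a'_{ij})(z_j-\xi)-\big[(r_i-a_{ij}\xi)-(r_i'-a_{ij}'\xi)\big],$$
which is at most $\beta\sqrt t+t$ in absolute value. Also $|\langle w-w',x'-x\rangle|\le\beta\sqrt t$. By Lemma 4.2(3),
$$h\lesssim\beta\sqrt t+\Lambda t.\tag{5.3}$$

Next let $v$ be flat at $p'$, with $v_j=1$. We claim that
$$\langle\nabla c_k(x',p'),v\rangle=O(\sqrt{\Lambda h})\quad\text{for }k\in E_t(p'),\tag{5.4}$$
$$\langle\nabla c_k(x,p),v\rangle=O(\sqrt{\Lambda h})\quad\text{for }k\in E_t(p).\tag{5.5}$$
The first estimate is immediate from (5.2). For the second, let $k\in E_t(p)$ with $k\ne i$. By Lemma 4.2(1),
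$$|c_k(x',p')|=|c_k(x',p)|\lesssim h.$$
So (5.2), applied at $p'$, gives $\langle\nabla c_k(x',p),v\rangle=O(\sqrt{\Lambda h})$. Since $\|x-x'\|\lesssim\sqrt h$ by (4.2), we obtain (5.5) for this $k$. The case $k=i$ then follows from (5.1) at $p$.

The index $i$ lies in both $E_t(p)$ and $E_t(p')$, and
$$\langle\nabla c_i(x,p)-\nabla c_i(x',p'),v\rangle=a_{ij}-a'_{ij}+O(\sqrt h).$$
Hence $a_{ij}-a'_{ij}=O(\sqrt{\Lambda h})$. By (4.6), (5.4), and (5.5), both $\langle\nabla f(x,p),v\rangle$ and $\langle\nabla f(x',p'),v\rangle$ are $O(\sqrt{\Lambda h})$. Their difference is $w_j-w'_j+O(\sqrt h)$. Therefore
$$\beta^2\lesssim\Lambda h.\tag{5.6}$$

Together, (5.3) and (5.6) give $\beta^2\lesssim\beta\Lambda\sqrt t+\Lambda^2t$, and so $\beta\lesssim\Lambda\sqrt t$. Thus, for a given label, $(w_j,a_{ij})$ is confined to a square of side $O(\Lambda\sqrt t)$. Once $a_{ij}$ is known, $r_i$ is confined to an interval of length $t$. Each label therefore accounts for a volume $O(\Lambda^2t^2)$. Summing over the labels, dividing by $(2\sigma)^3$, and integrating over the fixed coordinates completes the proof. □

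When there is no flat vector, the solution moves very little as $r_i$ varies, and it suffices to vary $r_i$ alone.

LEMMA 5.2. *The probability of $G_i\setminus\bigcup_jG_{ij}$ is $O(1/\Lambda)$.*

*Proof.* Fix all coordinates other than $r_i$. For each $p$ in the set choose $\lambda$ as in Lemma 4.3. Label $p$ by rounding $r_i$ down to a multiple of $\Lambda t$ and $\lambda_i$ down to a multiple of $\mu/2$. There are $O(1/(\Lambda t))$ labels. It is therefore enough to show that $\Delta:=r_i'-r_i=O(t)$ whenever $p$ and $p'$ have the same label.

Put $x=x(p)$, $x'=x(p')$, and $d=x'-x$. Lemma 4.2(3) gives $e(x',p)\le4M\Lambda t$. By Lemma 4.2(2),
$$\langle\nabla c_k(x,p),d\rangle^2\lesssim\Lambda t\,(|c_k(x,p)|+\Lambda t)\qquad\text{for all }k.$$
If $d\neq0$, then $d/\|d\|_\infty$ violates (5.2) for some $k$. Comparing the two inequalities yields $\|d\|^2\lesssim t$.

For any $z$, the vector $c(z,p)$ is obtained from $c(z,p')$ by adding $\Delta$ to its $i$th component. Let
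$$S:=\sum_{k\in E_t(p)}|c_k(x',p')|.$$
By Lemma 4.3(1), $\langle\lambda,c(x',p')\rangle\le-\mu S$ and $\langle\lambda',c(x,p)\rangle\le0$. Apply Lemma 4.3(3) at $p$ with $z=x'$, and at $p'$ with $z=x$:
$$V(p')-\mu S+\lambda_i\Delta\ge V(p)-O(t),\qquad V(p)-\lambda_i'\Delta\ge V(p')-O(t).$$
Adding these and using $|\lambda_i-\lambda'_i|\le\mu/2$, we find
$$S\le\tfrac12|\Delta|+O(t).\tag{5.7}$$

Now take $u$ as in (5.1) at $p$. Taylor's theorem gives
$$\langle u,c(x',p)-c(x,p)\rangle=O(\sqrt t\,\|d\|+\|d\|^2)=O(t).$$
The left side equals $\Delta+\langle u,c(x',p')\rangle+O(t)$. Hence $|\Delta|\le S+O(t)$, and (5.7) shows that $\Delta=O(t)$. □

THEOREM 5.1. *The probability that $p\in G$ and some constraint is dependent at $p$ is $O(t^{1/6})$.*

*Proof.* We have $\Lambda^2\sqrt t=1/\Lambda=t^{1/6}$. Sum the bounds of the two lemmas over $i\le m$ and $j\le n$. □

**6. Regularity of the perturbed solution.** We can now prove the main result.

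THEOREM 6.1. *There is an absolute constant $C$ such that, under the assumptions of* §2, *the following holds with probability at least $1-1/M$. If $s=m$, or if* NLP$(p)$ *is $M$-exact, then every $M$-interior solution of* NLP$(p)$ *is $M^{-C}$-regular.*

*Proof.* We first treat $M$-exact problems. Let $t:=M^{-C_0}$, where $C_0\ge4$ is an absolute constant large enough for the estimates below and for the probability in Theorem 5.1 to be at most $1/(2M)$. Assume for now that $M\ge M_0$, where the absolute constant $M_0$ is chosen so that $t^3\ge2^{-M}$ for all such $M$.

By Theorems 4.1 and 5.1, after discarding an event of probability $1/M$ we may suppose that $p\in G$ and that no constraint is dependent at $p$. With $x=x(p)$, this implies
$$\Big\|\sum_ku_k\nabla c_k(x,p)\Big\|\ge\sqrt t\,\|u\|_\infty\quad\text{for all }u\text{ supported on }E_t(p).\tag{6.1}$$
Thus (R1) holds with constant $\sqrt{t/m}$. By (4.2), (R4) holds with constant $\min\{1/\kappa,1/(2M)\}$.

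Take $\lambda$ from Lemma 4.3 with $t^3$ in place of $t$. If $\lambda_k\ne0$, then $|c_k(x,p)|\lesssim t^{3/2}$. So for large $C_0$ the vector $\lambda$ is supported on $E_t(p)$, as is the multiplier $\bar u$ of (4.6). By Lemma 4.3(2) and (6.1),
$$\|\lambda-\bar u\|_\infty\lesssim t.$$
For large $C_0$ it follows that $\bar u_k\ge\mu/2$ for every inequality $k\in E_{t^3}(p)$. This proves (R3). It also shows that all these inequalities are active, because $\bar u$ is supported on $E_0(p)$. Hence (R2) holds with constant $t^3$.

In general, apply what has been proved with $M^b$ in place of $M$. Here $b\ge2$ is an absolute constant such that $2^b\ge M_0$ and such that the probability in Proposition 3.1, with $\alpha=M^b$, is at most $1/(2M)$. An $M$-interior point is $M^b$-interior, and an $M$-exact problem is $M^b$-exact. The total probability of failure is at most $M^{-b}+1/(2M)\le1/M$. □

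*Remark.* Taking $M\ge1/\delta$ gives failure probability at most $\delta$. We have not tried to optimize $C$. We do not know whether the exactness hypothesis can be removed when equalities are present.

COROLLARY 6.1.1. *Theorem* 6.1 *holds, with $5C$ in place of $C$, when the coordinates of $p$ are independent Gaussians with mean zero and variance $\sigma^2$.*

*Proof.* There are at most $3M^2$ coordinates. Let $\tilde p$ be independent of $p$, with coordinates uniform on $[-M^{-5},M^{-5}]$. The laws of $p$ and $p+\tilde p$ differ in total variation by at most $\max\|\tilde p\|/(2\sigma)\le M^{-3}$. By Chebyshev's inequality, $\|p\|\le M^3$ except with probability $3M^{-4}$. Condition on such a $p$, absorb it into $f$ and the $g_i$, and apply the theorem to $\tilde p$ with $M^5$ in place of $M$. The failure probability is at most $M^{-3}+3M^{-4}+M^{-5}\le1/M$. □

The argument also accommodates discrete variables. Let $0\le n_0\le n$ and $Z:=\mathbb R^{n_0}\times\{0\}$.

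THEOREM 6.2. *Call $x$ $M$-interior if $X$ and $x+Z$ have the same intersection with $x+M^{-1}\mathbb B$, and read the gradients in Definition* 2.1 *as partial gradients in the first $n_0$ variables. Then Theorem* 6.1 *remains true.*

*Proof.* Proposition 3.1, Theorem 4.1, and Lemma 4.2 use no property of $X$ other than compactness. Use partial gradients in Lemma 3.1, in (4.6), in Lemma 4.3, and in Definition 5.1, and require flat vectors to lie in $Z$.

The point $y$ in the proof of Lemma 4.3 lies in $x+Z$ and is interior to $X$ relative to this subspace. So that lemma holds, with part (3) restricted to $z\in x+Z$. Part (3) is used only in Lemma 5.2, where $\|x'-x\|^2\le4M\kappa\Lambda t$. If this bound is less than $M^{-2}$, then $x'-x\in Z$ and the proof applies unchanged. Otherwise $\Lambda\lesssim1$ and the lemma is trivial. The proofs of Lemma 5.1 and Theorem 6.1 are unchanged. □

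For $n_0=0$ this is a nonlinear counterpart of the gap estimates of [1].

The perturbations of Spingarn and Rockafellar [15] involve only $w$ and $r$. Under our smoothness assumption they do not suffice.

THEOREM 6.3. *Let $n\ge2$, $m=s=1$, $X=\mathbb B$, and $\sigma=1/(4n)$. There are $C^\infty$ functions $f$ and $g_1$, with $L$ at most an absolute constant times $n^2$, that have the following property. If $a=0$ and only $(w,r)$ is random, then with probability at least $1-1/n$ the program is feasible, and every solution $\bar x$ lies in $\frac12\mathbb B$ and satisfies $-2^{-n}<c_1(\bar x,p)<0$.*

The construction is given in Appendix B.

**7. Application to existing algorithms.** Throughout this section all variables are continuous, $\varepsilon=M^{-C}$, and $\bar x$ is an $M$-interior, $\varepsilon$-regular solution, as furnished by Theorem 6.1. We suppress $p$, so that $f$ now denotes the perturbed objective, and we keep $E$ and $\bar u$ from Definition 2.1. By (R1), (R4), and Lemma 3.1, $\|\bar u\|_1\le1/\varepsilon$.

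Following [3], consider the linearization
$$L\Omega(x,q):=\{y:c(x)+c'(x)(y-x)-q\in K\}.$$
Let $A(x,q,y)$ be the set of its inequalities that are active at $y$, and let $\Pi_T$ be the projection onto its tangent cone $T$ at $y$. The next result is a form of [3, Thm. 6.2] in which limits are replaced by polynomial tolerances.

THEOREM 7.1. *There is an absolute constant $C_1$ such that, if $y\in L\Omega(x,q)$ and $\|x-\bar x\|$, $\|y-\bar x\|$, $\|q\|\le M^{-C_1}$, then*
$$A(x,q,y)=I(\bar x)\quad\text{if and only if}\quad\|\Pi_T(-\nabla f(x))\|\le\varepsilon^2/4.$$

*Proof.* Put $z:=\nabla f(x)+\sum_{k\in E}\bar u_k\nabla c_k(x)$, so that $\|z\|\lesssim\|x-\bar x\|$. For large $C_1$ we have $\|z\|<\varepsilon^2/4$, condition (R1) holds at $x$ with constant $\varepsilon/2$, and $A(x,q,y)\subset I(\bar x)$ by (R2).

If the two index sets are equal, then $z-\nabla f(x)$ lies in the polar of $T$. Hence $\|\Pi_T(-\nabla f(x))\|\le\|z\|$.

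Otherwise take $i\in I(\bar x)\setminus A(x,q,y)$. Choose $d$ with $\|d\|\le2/\varepsilon$ such that $\langle\nabla c_i(x),d\rangle=1$ and $\langle\nabla c_k(x),d\rangle=0$ for the other $k\in E$. Then $d\in T$, and
$$\|\Pi_T(-\nabla f(x))\|\ge\frac{\bar u_i-\langle z,d\rangle}{\|d\|}\ge\frac{\varepsilon^2}2-\|z\|>\frac{\varepsilon^2}4.\qquad\square$$

Let $H$ be symmetric with eigenvalues in $[1/M,M]$. The SQP subproblem at $x$ is
$$\text{minimize }\ \langle\nabla f(x),d\rangle+\tfrac12\langle d,Hd\rangle\quad\text{subject to}\quad x+d\in L\Omega(x,0).$$
In Fletcher's QL subproblem the constraint is replaced by the term $\alpha\operatorname{dist}(c(x)+c'(x)d\,|K)$ in the objective.

THEOREM 7.2. *There is an absolute constant $C_2$ such that the following hold at every $x\in X$ with $P_{1/\varepsilon}(x)\le V+M^{-C_2}$.*

(1) *The* SQP *subproblem is feasible, and its solution $d$ satisfies $A(x,0,x+d)=I(\bar x)$.*

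(2) *If $\alpha\ge2/\varepsilon$, then $d$ is also the solution of the* QL *subproblem. A trust region of radius at least $1/M$ changes neither solution.*

(3) *Suppose the data also have $L$-Lipschitz Hessians on $2\mathbb B$. Apply Newton's method to*
$$\nabla f(x)+c_E'(x)^Tu=0,\qquad c_E(x)=0,$$
*starting from $x$ and the multiplier of the subproblem. Then the $k$th iterate is within $2^{-2^k}$ of $(\bar x,\bar u)$.*

*Proof.* By (R4), the choice of $C_2$ makes $h:=\|x-\bar x\|$ smaller than any prescribed power of $1/M$. Let $z$ be as in the preceding proof.

(1) The least norm solution $\hat d$ of $c_E(x)+c_E'(x)\hat d=0$ has norm $O(h)$, and it is feasible by (R2). Every feasible $d$ satisfies
$$\langle\nabla f(x),d\rangle\ge\langle z,d\rangle+\langle\bar u,c_E(x)\rangle,$$
with equality for $\hat d$. So the optimal $d$ satisfies
$$\langle z,d\rangle+\tfrac12\langle d,Hd\rangle\le\langle z,\hat d\rangle+\tfrac12\langle\hat d,H\hat d\rangle\lesssim h^2,$$
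whence $\|d\|\lesssim h$. By optimality, $\|\Pi_T(-\nabla f(x))\|\le\|Hd\|\lesssim h$. Now apply Theorem 7.1.

(2) The multiplier $u$ of the subproblem is supported on $E$, and $c_E'(x)^T(u-\bar u)=-z-Hd$. Hence $\|u-\bar u\|\lesssim h$ and $\|u\|_1\le2/\varepsilon$. Thus $d$ satisfies the optimality condition of the strictly convex QL subproblem. Moreover $\|d\|<1/M$.

(3) By (R4), $\bar x$ minimizes $f-\varepsilon\|\cdot-\bar x\|^2$ over the feasible region. The second-order necessary condition shows that the Hessian $\bar H$ of the Lagrangian is at least $2\varepsilon$ on the kernel of $J:=c_E'(\bar x)$.

Suppose $\bar Hy+J^Tv=b$ and $Jy=b'$, and write $y=y_1+y_2$ with $y_2\in\ker J$ and $y_1\perp\ker J$. Then
$$\|y_1\|\le\|b'\|/\varepsilon,\qquad\|y_2\|\le\|b-\bar Hy_1\|/(2\varepsilon),\qquad\|v\|\le\|b-\bar Hy\|/\varepsilon.$$
So the Jacobian of the system has an inverse of norm $O(1)$ at $(\bar x,\bar u)$. It also has Lipschitz constant $O(1)$ nearby. The Newton errors therefore satisfy $\eta_{k+1}\lesssim\eta_k^2$ in a ball of inverse polynomial radius. Since $\eta_0\lesssim h$, the claim follows. □

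*Remark.* These results bear on the hybrid algorithms proposed in [3]. In the setting of this section, any method that approximates the global minimum of the penalty function to inverse polynomial accuracy becomes a method for finding the exact active set when it is followed by one quadratic program. They do not make that approximation easy to compute, and they say nothing about local minimizers that are not global over the prescribed set $X$.

**Appendix A.** This appendix contains the proof of Lemma 4.1.

The set $W$ is compact. For $w\in W$ the point $x=x(w)$ in (4.1) is unique, by strong convexity. Define
$$\Theta(w):=w+\nabla\Psi(x(w)).$$
Given $u\in[-\sigma+\beta,\sigma-\beta]^n$, let $x$ minimize $\varphi-\Psi+\langle u,\cdot\rangle$ over $X$. Then (4.1) holds with $w:=u-\nabla\Psi(x)$, so $u\in\Theta(W)$. It remains to show that $\operatorname{vol}\Theta(W)\le\operatorname{vol}W$.

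Suppose first that $\Psi$ is $C^2$ near $\mathbb B$. Adding (4.1) at $w$ and at $w'$ gives
$$-\langle w'-w,x'-x\rangle\ge\langle\nabla\Psi(x')-\nabla\Psi(x),x'-x\rangle.\tag{A.1}$$
Hence $x(\cdot)$ is Lipschitz on $W$. Extend it to a Lipschitz map of $\mathbb R^n$ into $\mathbb B$. Almost every $w\in W$ is a density point of $W$ at which this map has a derivative $N$. Every direction is tangent to $W$ at such a point. With $Q:=\nabla^2\Psi(x(w))$, inequality (A.1) therefore yields
$$-\langle h,Nh\rangle\ge\langle Nh,QNh\rangle\ge0\qquad\text{for all }h.$$
Since $\Theta'=I+QN$,
$$\langle\Theta'h,Q^{-1}\Theta'h\rangle=\langle h,Q^{-1}h\rangle+2\langle h,Nh\rangle+\langle Nh,QNh\rangle\le\langle h,Q^{-1}h\rangle.$$
Thus $|\det\Theta'|\le1$ almost everywhere on $W$, and the area formula [10, §3.3] gives the required inequality.

In general, mollification produces smooth functions $\Psi_k$, strongly convex near $\mathbb B$, that obey the same gradient bound there and converge to $\Psi$ in $C^1(\mathbb B)$. The argument above applies to each $\Psi_k$ and its set $W_k$. The points lying in infinitely many $W_k$ form a set of volume at least $(2\sigma-2\beta)^n$. By compactness of $X$, every such point belongs to $W$. □

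**Appendix B.** This appendix contains the proof of Theorem 6.3.

Put $t_j:=2^{1-j}\sigma$ and $\tau_j:=\sqrt{t_j}/n$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within $1/8$ of $\mathbb Z$, and equal to $1$ within $1/8$ of $\mathbb Z+\frac12$. Define
$$\Gamma(x):=\sum_{j=1}^nt_j\chi(x_j/\tau_j),\qquad g_1:=\Gamma-\sigma,$$
$$f(x):=\tfrac12\|x\|^2-\Gamma(x)+6\sum_{j=1}^nt_j\sin^2(2\pi x_j/\tau_j).$$
The Hessians are diagonal and $t_j/\tau_j^2=n^2$, which gives the bound on $L$. The constraint reads $\Gamma(x)\le\rho$, where $\rho:=r+\sigma$ is uniform on $[0,2\sigma]$. The origin is feasible.

The problem over $\mathbb R^n$ has a solution, by coercivity. By periodicity, any solution $\bar x$ satisfies $|\bar x_j+w_j|\le\tau_j/2$, and hence $\|\bar x\|\le\frac12$. So the restriction to $X$ may be ignored.

Given $j$ and digits $b_j,\dots,b_n\in\{0,1\}$, to *reset* $\bar x$ means to move each $\bar x_l$ with $l\ge j$ to a point of $\tau_l(\mathbb Z+b_l/2)$ nearest to $-w_l$. The corresponding sine terms then vanish, and $\chi$ takes the values $b_l$. The term $\frac12\|x\|^2+\langle w,x\rangle$ increases by at most
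$$\sum_{l\ge j}\tau_l^2/8\le t_j/(4n^2).$$

Suppose some $\bar x_j/\tau_j$ is farther than $1/8$ from $\frac12\mathbb Z$. Its sine term exceeds $3t_j$. Resetting with zero digits preserves feasibility and lowers $\Gamma$ by less than $2t_j$, so it lowers the objective. This is impossible. Therefore $\Gamma(\bar x)=\sum_jb_jt_j$ with $b_j=\chi(\bar x_j/\tau_j)\in\{0,1\}$.

Write $\rho=\sum_{j\ge1}b_j^*t_j$ in binary, and put $\rho_j:=\rho-\sum_{l\le j}b^*_lt_l$. This remainder is uniform on $[0,t_j]$. With probability at least $1-1/n$,
$$t_j/n^2<\rho_j<t_j\qquad\text{for all }j\le n.$$
On this event, suppose that $j\le n$ is the first index with $b_j\neq b_j^*$. Feasibility forces $b_j=0$ and $b_j^*=1$, so $\Gamma(\bar x)\le\rho-\rho_j-t_n$. Resetting with the digits $b^*_l$ gives the feasible value $\Gamma=\rho-\rho_n$. This raises $\Gamma$ by more than $\rho_j>t_j/(4n^2)$, and again lowers the objective.

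Hence $b_j=b_j^*$ for all $j\le n$. The slack at $\bar x$ is then $\rho_n$, which lies in $(0,2^{-n})$. □

## REFERENCES

[1] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[2] J. BOLTE, A. HOCHART, AND E. PAUWELS, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[3] J. V. BURKE, *On the identification of active constraints* II: *The nonconvex case*, SIAM J. Numer. Anal., 27 (1990), pp. 1081–1102.

[4] ———, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493–497.

[5] J. V. BURKE AND J. J. MORÉ, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[6] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[7] M. G. CRANDALL, H. ISHII, AND P.-L. LIONS, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

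[8] M. DÍAZ, P. IZQUIERDO LEHMANN, H. LU, AND J. YANG, *Active set identification and rapid convergence for degenerate primal-dual problems*, preprint, arXiv:2602.10436, 2026.

[9] D. DRUSVYATSKIY, A. D. IOFFE, AND A. S. LEWIS, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[10] L. C. EVANS AND R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[11] F. FACCHINEI, A. FISCHER, AND C. KANZOW, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[12] A. S. LEWIS AND S. J. WRIGHT, *Identifying activity*, SIAM J. Optim., 21 (2011), pp. 597–614.

[13] C. OBERLIN AND S. J. WRIGHT, *Active set identification in nonlinear programming*, SIAM J. Optim., 17 (2006), pp. 577–605.

[14] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of termination of linear programming algorithms*, Math. Programming, 97 (2003), pp. 375–404.

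[15] J. E. SPINGARN AND R. T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[16] Y. YOMDIN, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
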